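# Weak RIP and Compressed Sensing with $k$-wise Independent Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to powers of $\log n$, how many measurements $l_1$ minimization needs when the rows of an $m\times n$ matrix are standard Gaussian vectors that are only $k$-wise independent. Let $k\ge C\log n$ and $n\ge s^3$. In the worst case over the joint law of the rows, this number is $s$ for one fixed $s$-sparse signal, $s+s^{3/2}/\sqrt k$ for all signals on one fixed set of $s$ coordinates, and $s+s^2/k$ for all $s$-sparse signals. For the weak RIP of order $r\le n^{1/3}$ it is $s+r^2/k$. The upper bounds hold for all isotropic subgaussian rows.

For isotropic rows with bounded entries, we obtain the exponents $1$, $3/2$ and $2$ from $O(\log n)$-wise independence. These exponents are optimal when $k$ is polylogarithmic and entries of size $O(\sqrt{\log n})$ are allowed. In particular, a fixed real $s$-sparse signal of prime length $n$ is recovered with high probability from $O(s\log n)$ Fourier samples chosen with entropy $O(\log^2 n)$.

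**Keywords:** Compressed sensing, Derandomization, Isotropy property, Limited independence, Null space property, Weak restricted isometry property.

## 1 Introduction

Compressed sensing (CS) seeks to determine a nearly sparse vector $x\in\mathbb R^n$ from

$$y=Ax+z,\qquad \|z\|_2\le\varepsilon, \tag{1.1}$$

where the $m\times n$ matrix $A$ has rows $a_1,\dots,a_m$. The usual estimate is a solution $x^\star$ of

$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{1.2}$$

We say that $x$ is *recovered* if it is the only solution when $\varepsilon=0$. Throughout, $\tilde A=A/\sqrt m$, and $T_0$ is a fixed set of $s\ge1$ coordinates, called a *location*. The following notion is due to Candès and Plan [1].

**Definition 1.1. (Weak RIP)** For $r\ge1$, let $\delta_{T_0,r}$ be the least $\delta\ge0$ such that

$$(1-\delta)\|v\|_2^2\le\|\tilde Av\|_2^2\le(1+\delta)\|v\|_2^2$$

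for every $v$ with at most $r$ nonzero entries outside $T_0$. The weak restricted isometry property (weak RIP) of order $r$ holds if $\delta_{T_0,r}<1$.

One may ask a random matrix to recover *one signal*, all signals on *one location*, or all signals on *all locations* of size $s$. The last goal is reached when $\delta_{T_0,2s}<\sqrt2-1$, by [2]. For independent isotropic rows with bounded entries, all three goals are reached with $s$ measurements times a power of $\log n$ [1]. Much work has gone into the logarithmic factors; see [3, 4, 5].

Inoue [6] studied the second goal. For isotropic rows with entry bound $\rho$, he obtained the weak RIP of order $r<s$ from about $\rho sr\log n$ rows, and recovery on one location from about $\rho s^2\log n$ rows. His hypotheses concern each row separately, and independence enters through the concentration inequalities in the proofs. It cannot be omitted: if all rows equal one random sign vector, each row is isotropic and the rank is one. We ask how much independence each goal requires.

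**Definition 1.2.** The rows are *$k$-wise independent* if any $k$ of them are independent. We always assume the isotropy property $E(a_ia_i^{\mathsf T})=I$, together with one of the following conditions.

* **(B)** $a_{ij}^2\le\rho$ for all $i,j$.
* **(S)** $E\exp(\langle a_i,v\rangle^2/K_0^2)\le2$ for all $i$ and all unit vectors $v$.

Under (S) we put $\rho=1$ and allow constants to depend on $K_0$. Standard Gaussian rows satisfy (S).

The table summarizes our results, with constants omitted and $\ell=\log n$. The sufficient numbers give success probability $1-1/n$ for every $k$-wise independent law with $k\ge4\lceil2\ell\rceil$. Below the necessary number, some $k$-wise independent law with Gaussian rows fails with probability at least $0.99$. For this we assume $n\ge s^3$, or $n\ge r^3$ in the last line.

| Goal | Necessary | Sufficient under (S) | Sufficient under (B) |
|---|---|---|---|
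| One signal | $s$ | $s\ell$ | $\rho s\ell$ |
| One location | $s+s^{3/2}/(\sqrt k\,\ell^4)$ | $s\ell+s^{3/2}\ell/\sqrt k$ | $\rho s^{3/2}\ell$ |
| All locations | $s+s^2/(k\ell^7)$ | $s\ell+s^2\ell^2/k$ | $\rho s^2\ell$ |
| Weak RIP of order $r$ | $s+r^2/(k\ell^7)$ | $s+r\ell+r^2\ell^2/k$ | $\rho(s+r^2)\ell$ |

Thus limited independence separates the three goals by powers of $s$. With a nearly linear number of measurements, one signal needs only logarithmic independence. One location already needs independence of order $s$, up to logarithms.

Earlier work on reducing randomness concerns particular constructions. Bandeira, Fickus, Mixon and Moreira [7] built restricted isometries from the Legendre symbol, with a number of random bits nearly linear in $s$. Jung, Kueng and Mixon [8] limited the independence inside each row and kept the rows independent. For one complex signal, Clum and Mixon [9] gave partial Fourier matrices with $s\,\mathrm{polylog}\,n$ rows and entropy $s^\delta\,\mathrm{polylog}\,n$, for each fixed $\delta>0$. Kümmerle and Mixon [10] recently constructed explicit restricted isometries of order $m^{2/3-o(1)}$. Our lower bounds concern the worst $k$-wise independent law and do not restrict such constructions.

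The relation $k\approx s^2/m$ also governs the time needed to certify the RIP. Koiran and Zouzias [11] passed from small to large sparsity by a block decomposition, which we use as well. Ding, Kunisky, Wein and Bandeira [12] bounded the second moment of the low-degree likelihood ratio in a model with a planted sparse vector. Such a bound does not by itself give exactly $k$-wise independent rows. Our construction uses high moments and a different planting.

Section 2 gives deterministic criteria. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. The letter $C$ denotes constants that may change from line to line.

## 2 The Weak RIP and CS by a Second Order Correlation

Let $G=\tilde A^{\mathsf T}\tilde A$, and let $P$ be the coordinate projection onto $T_0$. As in [6], we treat separately the columns in $T_0$, the columns in $T_0^c$, and their correlation $PGv$. We estimate the correlation through the off-diagonal part of its square. For $v,v'$ supported in $T_0^c$, put

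$$Q(v,v')=\frac1{m^2}\sum_{i\ne i'}\langle a_i,v\rangle\langle Pa_i,Pa_{i'}\rangle\langle a_{i'},v'\rangle .$$

Define

$$\delta(T_0)=\|P(G-I)P\|,\qquad \tau=\frac1m\max_i\|Pa_i\|_2^2,$$

$$\alpha_t=\max|\langle v,(G-I)v'\rangle|,\qquad\gamma_t=\max|Q(v,v')|.$$

The last two maxima are over $t$-sparse unit vectors $v,v'$ supported in $T_0^c$.

Let $v$ be supported in $T_0^c$. Expanding the square gives

$$\|PGv\|_2^2\le\tau\|\tilde Av\|_2^2+Q(v,v). \tag{2.1}$$

Split $v$ into blocks of $t$ entries in decreasing order of magnitude. The $l_2$ norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt t$. With $N(v)=2\|v\|_2^2+2\|v\|_1^2/t$, bilinearity therefore gives

$$\big|\|\tilde Av\|_2^2-\|v\|_2^2\big|\le\alpha_tN(v),\qquad|Q(v,v)|\le\gamma_tN(v). \tag{2.2}$$

**Theorem 2.1.** Let $1\le t\le r$ and $w=4r/t$. Then

$$\delta_{T_0,r}\le\max\big(\delta(T_0),w\alpha_t\big)+\sqrt{\tau(1+w\alpha_t)+w\gamma_t}.$$

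**Proof.** Let $u$ be supported in $T_0$, and let $v$ be $r$-sparse and supported in $T_0^c$. Then $N(v)\le w\|v\|_2^2$, so

$$\big|\|\tilde A(u+v)\|_2^2-\|u+v\|_2^2\big|\le\delta(T_0)\|u\|_2^2+w\alpha_t\|v\|_2^2+2\|u\|_2\|PGv\|_2 .$$

Bound the last term by (2.1), (2.2) and $2\|u\|_2\|v\|_2\le\|u+v\|_2^2$. ∎

**Theorem 2.2.** Suppose that, for some $1\le t\le s$,

$$\delta(T_0)\le\frac12,\qquad\alpha_t\le\frac14,\qquad\tau\le\frac1{400},\qquad\frac st\gamma_t\le\frac1{400}. \tag{2.3}$$

Then, for all $x$ and $z$ in (1.1), every solution of (1.2) satisfies

$$\|x^\star-x\|_1\le4\|x-Px\|_1+24\sqrt{s/m}\;\varepsilon. \tag{2.4}$$

**Proof.** Put $h=x^\star-x$, $u=Ph$ and $v=h-u$. By (2.2), $\|v\|_2^2\le\|\tilde Av\|_2^2+N(v)/4$. Hence $N(v)\le4\|\tilde Av\|_2^2+4\|v\|_1^2/t$. Now (2.1)–(2.3) give

$$\|PGv\|_2\le\frac18\|\tilde Av\|_2+\frac{\|v\|_1}{10\sqrt s}.$$

We have $\|\tilde AP\|\le5/4$ and $PGu=PGh-PGv$. Thus

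$$\frac12\|u\|_2\le\frac54\|\tilde Ah\|_2+\frac18\Big(\|\tilde Ah\|_2+\frac54\|u\|_2\Big)+\frac{\|v\|_1}{10\sqrt s},$$

which implies $\|u\|_2\le4\|\tilde Ah\|_2+\|v\|_1/(3\sqrt s)$. Since $\|Ah\|_2\le2\varepsilon$, we obtain

$$\|u\|_1\le\tfrac13\|v\|_1+8\sqrt{s/m}\;\varepsilon .$$

Minimality of $x^\star$ gives $\|v\|_1\le\|u\|_1+2\|x-Px\|_1$. These two inequalities imply (2.4). ∎

## 3 The Weak RIP and CS with Limited Independence

In this section $\beta>0$ and $\nu=\lceil\beta+\log n\rceil$. The rows are isotropic and $k$-wise independent, with

$$k\ge4\nu .$$

They need not have the same distribution.

**Theorem 3.1. (Weak RIP)** Let $0<\delta<1$. Then $\delta_{T_0,r}\le\delta$ with probability at least $1-e^{-\beta}$, provided that

$$m\ge C_\delta\,\rho(s+r^2)\nu\ \text{ under (B)},\qquad m\ge C_\delta\Big(s+r\nu+\frac{r^2\nu^2}k\Big)\ \text{ under (S)}.$$

Taking $r=2s$ and $\delta=0.4$ gives recovery on all locations.

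**Theorem 3.2. (One location)** With probability at least $1-e^{-\beta}$, the bound (2.4) holds simultaneously for all $x$ and $z$, provided that

$$m\ge C\rho s^{3/2}\nu\ \text{ under (B)},\qquad m\ge C\nu\Big(s+\frac{s^{3/2}}{\sqrt k}\Big)\ \text{ under (S)}.$$

**Theorem 3.3. (One signal)** Assume (B) or (S), and fix $x$ supported in $T_0$. If $m\ge C\rho s\nu$, then $x$ is recovered with probability at least $1-e^{-\beta}$.

A function of the rows has *degree at most $k$* if it is a finite sum of integrable functions, each depending on at most $k$ rows. Its expectation does not change when the rows are replaced by independent rows with the same marginals. Independence is used only through this fact. Two lemmas precede the proofs.

**Lemma 3.1.** Suppose that the rows are independent. Let $p\ge2$, let $J$ be a set of at most $M$ row indices, and let $u,v$ be unit vectors. Under (B), assume that $u$ is $s$-sparse, $v$ is $1$-sparse and $M\ge\rho sp$. Under (S), assume $M\ge p$. Then

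$$\Big\|\frac1M\sum_{i\in J}\big(\langle a_i,u\rangle\langle a_i,v\rangle-\langle u,v\rangle\big)\Big\|_{L^p}\le C\sqrt{\frac{\rho p}M}. \tag{3.1}$$

**Proof.** The summands are centered. Under (B), they have variance at most $\rho$ and absolute value at most $2\rho\sqrt s$. Integrating Bernstein's inequality [13, Section 2.8] gives the bound $C(\sqrt{\rho p/M}+\rho\sqrt s\,p/M)$. Under (S), the summands have bounded subexponential norm, and the corresponding bound is $C(\sqrt{p/M}+p/M)$. In both cases the first term dominates. ∎

We also use the following consequence of Minkowski's inequality, valid for a random vector $W$ and $p\ge2$:

$$\big\|\,\|PW\|_2\big\|_{L^p}\le\sqrt s\,\max_j\|W_j\|_{L^p}. \tag{3.2}$$

**Lemma 3.2.** Each of the following statements holds with probability at least $1-e^{-\beta}/2$.

(i) Under (B), if $m\ge2\rho s\nu$, then

$$\delta(T_0)\le C\sqrt{\frac{\rho s\nu}m},\quad\tau\le\frac{\rho s}m,\quad\alpha_1\le C\sqrt{\frac{\rho\nu}m},\quad\gamma_1\le\frac{C\rho\nu\sqrt s}m .$$

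(ii) Under (S), if $t\ge1$, $4t\nu\le k$ and $m\ge s+2t\nu$, then

$$\delta(T_0)\le C\sqrt{\frac{s+\nu}m},\quad\tau\le C\frac{s+\nu+\log m}m,\quad\alpha_t\le C\sqrt{\frac{t\nu}m},\quad\gamma_t\le\frac{C\sqrt{t\nu(s+t\nu)}}m .$$

**Proof.** We allow each of the four bounds a failure probability $e^{-\beta}/8$. In (i), put $t=1$.

The bound on $\tau$ is deterministic under (B). Under (S), a $1/2$-net of the unit sphere of $\mathbb R^{T_0}$ gives $\Pr(\|Pa_i\|_2^2>C(s+\xi))\le e^{-\xi}$. Take a union bound over $i$.

For independent rows, the stated bound on $\delta(T_0)$ holds in $L^{2\nu}$. Under (B), this follows by integrating the matrix Bernstein bound

$$\Pr(\delta(T_0)\ge\xi)\le2s\exp\Big(-\frac{m\xi^2}{2\rho s(1+\xi/3)}\Big)$$

from [1, Lemma 2.1], whose proof does not require identical distributions. Under (S), apply (3.1) with exponent $s+2\nu$ on a $1/4$-net of at most $9^s$ points. Now

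$$\delta(T_0)^{2\nu}\le\operatorname{tr}\big[(P(G-I)P)^{2\nu}\big]\le s\,\delta(T_0)^{2\nu},$$

and the trace has degree at most $2\nu$. Since $s^{1/(2\nu)}\le2$, the moment bound passes to $k$-wise independent rows. Markov's inequality gives the assertion.

Next let $p=2t\nu$, and fix $t$-sparse unit vectors $v,v'$ supported in $T_0^c$. The $p$th powers of $\langle v,(G-I)v'\rangle$ and $Q(v,v')$ have degree at most $2p\le k$. We may therefore compute their expectations with independent rows. The first variable is covered by (3.1).

For the second, put $Z_J(v)=m^{-1}\sum_{i\in J}\langle a_i,v\rangle Pa_i$. Averaging over all subsets $J$ of $\{1,\dots,m\}$ gives

$$Q(v,v')=4E_J\langle Z_J(v),Z_{J^c}(v')\rangle .$$

Fix $J$ and condition on the rows in $J^c$. Since $Z_{J^c}(v')$ is supported in $T_0$, (3.1) yields

$$\|\langle Z_J(v),Z_{J^c}(v')\rangle\|_{L^p}\le C\sqrt{\rho p/m}\;\big\|\,\|Z_{J^c}(v')\|_2\big\|_{L^p}.$$

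Under (B), the last norm is at most $C\sqrt{\rho sp/m}$, by (3.1) and (3.2). Under (S), it is at most $C\sqrt{(s+p)/m}$, by (3.1) with exponent $s+p$ on a $1/2$-net of at most $5^s$ points.

The bounds claimed for $\alpha_t$ and $\gamma_t$ thus hold in $L^p$ for each fixed pair $v,v'$. Take a $1/4$-net on each support of size $t$. This gives at most $(9n)^{2t}$ pairs and loses a factor $2$ in each maximum. Markov's inequality completes the proof, because $(9n)^{2t}C^{-2t\nu}\le e^{-\beta}/8$ for large $C$. ∎

**Proof of Theorem 3.1.** We combine Theorem 2.1 with Lemma 3.2. Under (B), take $t=1$ and use $r\sqrt s\le s+r^2$. Under (S), take $t=\min(r,\lfloor k/(4\nu)\rfloor)$ and put $X=r^2\nu/t$. Then

$$t\nu\le X\le r\nu+\frac{8r^2\nu^2}k,\qquad w\alpha_t\le C\sqrt{\frac Xm},\qquad w\gamma_t\le\frac{C\sqrt{X(s+X)}}m .$$

In both cases, all terms in Theorem 2.1 are sufficiently small when $C_\delta$ is large. ∎

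**Proof of Theorem 3.2.** We verify (2.3) by Lemma 3.2. Under (B), take $t=1$, so that $s\gamma_1\le C\rho\nu s^{3/2}/m$. Under (S), take $t=\min(s,\lfloor k/(4\nu)\rfloor)$. Since $1/t\le1/s+8\nu/k$,

$$\frac st\gamma_t\le\frac Cm\Big(s^{3/2}\sqrt{\nu/t}+s\nu\Big)\le\frac{C\nu}m\Big(s+\frac{s^{3/2}}{\sqrt k}\Big).$$

The other three conditions follow directly from the lemma. ∎

**Proof of Theorem 3.3.** We use a symmetrized form of the golfing scheme of Gross [14]. The symmetrization lets each step be analyzed with its own partition of the rows and its own moment.

Put $B_i=I-a_ia_i^{\mathsf T}$ and $U_0=\sigma=\operatorname{sgn}(x)$. For $1\le l\le\nu$, let $U_l$ be the average of

$$B_{i_l}P\,B_{i_{l-1}}P\cdots B_{i_1}P\sigma$$

over all ordered tuples of distinct indices. Each $PU_{l-1}-U_l$ lies in the row space of $A$. Hence so does

$$q=\sum_{l=1}^\nu(PU_{l-1}-U_l)=\sigma-PU_\nu-\sum_{l=1}^\nu(I-P)U_l . \tag{3.3}$$

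Fix $l$ and put $p=2\lfloor2\nu/l\rfloor$, so that $2\nu\le pl\le4\nu$. The $p$th power of a coordinate of $U_l$ has degree at most $k$. We may compute its expectation with independent rows.

Following Hoeffding [15], choose $l$ disjoint blocks of $M=\lfloor m/l\rfloor$ rows uniformly at random. Let $\bar B_1,\dots,\bar B_l$ be the averages of the $B_i$ over these blocks. Then $U_l$ is the mean of $\bar B_lP\cdots\bar B_1P\sigma$ over the choice of blocks.

Fix the blocks. Since $p/M\le8\nu/m$, Lemma 3.1 bounds the $L^p$ norm of each coordinate of $\bar B_jPu$ by $\theta\|Pu\|_2/\sqrt s$, where $\theta=C\sqrt{\rho s\nu/m}$. Condition successively on the earlier blocks, and use (3.2) and $\|\sigma\|_2\le\sqrt s$. After averaging over the blocks, we obtain

$$\|(U_l)_j\|_{L^p}\le\theta^l\qquad(1\le j\le n).$$

We may assume $10\theta\le e^{-2}$. By Markov's inequality, $\|U_l\|_\infty\le10^{-l}$ for all $l\le\nu$, except with probability $\nu ne^{-4\nu}\le e^{-\beta}/2$. Then (3.3) gives

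$$\|Pq-\sigma\|_2\le\sqrt s\,10^{-\nu}\le\tfrac16,\qquad\|(I-P)q\|_\infty\le\tfrac19 .$$

The proof of Theorem 3.1 also gives $\delta_{T_0,1}\le1/2$, except with probability $e^{-\beta}/2$. Let $Ah=0$, $u=Ph$ and $v=h-u$. Then

$$\|u\|_2\le\sqrt2\,\|\tilde Av\|_2\le\sqrt3\,\|v\|_1 .$$

Since $\langle q,h\rangle=0$,

$$\|x+h\|_1-\|x\|_1\ge\langle\sigma,u\rangle+\|v\|_1\ge\Big(1-\frac{\sqrt3}6-\frac19\Big)\|v\|_1 .$$

The right side is positive unless $h=0$. ∎

**Corollary 3.1.** Let $n$ be prime and $Cs\nu\le m\le n$. Let $f$ be a uniformly random polynomial of degree less than $4\nu$ over $\mathbb Z/n\mathbb Z$, and fix a real $s$-sparse vector $x$. With probability at least $1-e^{-\beta}$, it is the unique $l_1$ minimizer among real vectors with the same Fourier coefficients at $f(1),\dots,f(m)$. The entropy of this sampling is at most $4\nu\log_2n$.

**Proof.** The frequencies are uniform and $4\nu$-wise independent. The rows

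$$a_{ij}=\cos(2\pi f(i)j/n)+\sin(2\pi f(i)j/n)$$

are isotropic and satisfy (B) with $\rho=2$. For real vectors, the Fourier samples determine these measurements. Apply Theorem 3.3. ∎

**Remark.** Theorem 3.3 retains the order $\rho s\log n$ proved in [1] for independent rows. Its order of independence is nearly necessary.

To see this, take the $k$-wise independent sign vectors in $\{\pm1\}^m$ obtained from polynomials over a binary field. Their sample space has at most $(2m)^k$ equally likely points. Draw the $n$ columns independently from it. The rows are then $k$-wise independent uniform sign vectors. If $n>5(2m)^k$, the first column is repeated with probability at least $0.99$, and the first coordinate vector is not recovered. Thus, already for $s=1$, a polylogarithmic $m$ requires $k$ of order at least $\log n/\log\log n$.

## 4 Failure of the Weak RIP and CS with Limited Independence

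**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $m\ge s$, $n\ge\max(3,s^3)$ and $\ell=\log n$. Assume one of the conditions

$$\text{(i)}\quad m\le\frac{c\,s^{3/2}}{\sqrt k\,\ell^4},\qquad\qquad\text{(ii)}\quad m\le\frac{c\,s^2}{k\,\ell^7}.$$

Then there is a random $m\times n$ matrix $A$ with $k$-wise independent standard Gaussian rows for which the following holds with probability at least $0.99$. There is an $s$-sparse unit vector $x$ such that every solution of (1.2), with $y=Ax$ and $\varepsilon=0$, satisfies

$$\|x^\star-x\|_2\ge1/3 .$$

In case (i), $x$ is supported in $T_0$. In case (ii), $\|Ax\|_2\le n^{-2}$.

When $m<s$, the columns in $T_0$ are dependent, and no signal with support exactly $T_0$ is recovered. Case (ii), with $r$ in place of $s$, gives $\delta_{T_0,r}\ge1-n^{-4}$. These observations give all the necessary numbers in the table; for the weak RIP, they refer to any fixed constant $\delta<1$ and large $n$.

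We first describe the construction. Each row is formed from Gaussian data and a key taken from a finite set. The keys are chosen so that a hidden vector is almost annihilated. We then correct their law slightly, so that any $k$ keys are exactly independent of each other and of the data.

Put $\kappa=1$ in case (i) and $\kappa=0$ in case (ii). Since $m\ge s$, both cases imply, for $c\le1$,

$$\frac{k\ell^7}s\le c,\qquad\frac{mk\ell^6}{s^2}\le c,\qquad\frac{\kappa m\sqrt k\,\ell^4}{s^{3/2}}\le c. \tag{4.1}$$

The constant $c$ is chosen last. In particular, $s$, $m$ and $n$ are large, and $m\le s^2$. Set

$$R=10^5,\qquad d=\lceil10\ell\rceil,\qquad b=\log(3Rm)+d\log(5n^4),\qquad s'=\lfloor s/4\rfloor .$$

Thus $d\le b\le C\ell^2$.

*The keys.* Let $\Omega$ be a maximal $n^{-4}$-separated subset of the unit sphere of $\mathbb R^d$. For $\omega\in\Omega$, let $\pi(\omega)$ be the normalized measure of its Voronoi cell. The cell lies within distance $n^{-4}$ of $\omega$ and contains the open cap of radius $n^{-4}/2$ around it. The volumetric covering bound gives

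$$1/\pi(\omega)\le(5n^4)^d=e^b/(3Rm). \tag{4.2}$$

*The rows.* Fix a set $D\subset T_0^c$ of $4m$ columns, and let $J$ be the complement of $T_0\cup D$. The *data* consist of independent standard Gaussian vectors $g_i\in\mathbb R^{T_0\cup D}$ and matrices $W_i\in\mathbb R^{d\times J}$, for $i\le m$. Given keys $\omega_1,\dots,\omega_m$, put

$$a_i=(g_i,\;W_i^{\mathsf T}\omega_i). \tag{4.3}$$

For any fixed keys, these rows are independent standard Gaussian vectors.

*The hidden vector.* Let $u$ be uniform in $\{\pm s^{-1/2}\}^{T_0}$. Fix $s'$ disjoint subsets of $J$, each of size $s^2$. Choose one uniform coordinate from each subset, independently. Let $v$ equal $1/\sqrt{s'}$ on these coordinates and zero elsewhere. The vectors $u$ and $v$ are independent of each other and of the data. The hidden vector is $\kappa u+v$.

*The planting.* For $\xi\in\mathbb R$ and $y\in\mathbb R^d$, let $\Theta(\xi,y)$ be a uniform unit vector subject to $\langle\Theta,y\rangle=-\xi$ if $|\xi|<\|y\|_2$. Otherwise let it be uniform on the whole sphere. Define

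$$\varphi_\omega(\xi,y)=\frac{\Pr(\Theta(\xi,y)\text{ lies in the cell of }\omega)}{\pi(\omega)}-1 .$$

Then

$$\sum_\omega\pi(\omega)\varphi_\omega=0,\qquad-1\le\varphi_\omega\le\frac{e^b}{3Rm},\qquad\varphi_\omega(-\xi,-y)=\varphi_\omega(\xi,y). \tag{4.4}$$

By rotation invariance, $\varphi_\omega(\xi,\cdot)$ has mean zero on every sphere centered at the origin. Its absolute value therefore has mean at most $2$ on each such sphere.

To plant, draw $u,v$, and let $\omega_i$ be the center of the cell containing $\Theta(\kappa\langle g_i,u\rangle,W_iv)$, independently for each $i$. Given the data, the planted keys have density

$$L=E_{u,v}\prod_{i=1}^m(1+\phi_i),\qquad\phi_i=\varphi_{\omega_i}(\kappa\langle g_i,u\rangle,W_iv),$$

with respect to $\pi^m$. Write $L=1+L_1+\dots+L_m$, where

$$L_j=E_{u,v}\sum_{|S|=j}\prod_{i\in S}\phi_i .$$

For $1\le j\le k$, let $p_j$ be the least even integer that is at least $bk/j$. Then $bk\le jp_j\le3bk$.

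The proof uses four lemmas. The first performs the correction. Corrections to exact $k$-wise independence go back to Alon, Goldreich and Mansour [16], and O'Donnell and Zhao [17] studied them by duality on the discrete cube.

**Lemma 4.1.** Fix the data, and put $\Delta=\sum_{j=1}^ke^j\|L_j\|_{L^{p_j}(\pi^m)}$. There is a function $L'\ge0$ on $\Omega^m$ such that $(L+L')/(1+\Delta)$ is a probability density under which any $k$ keys have law $\pi^k$. It can be chosen measurably in the data.

**Proof.** Expectations in this proof are with respect to $\pi^m$. Let $f\ge0$ have degree at most $k$ in the keys. Its Hoeffding decomposition is $f=\sum_{|S|\le k}f_S$, where

$$f_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}E(f\mid\omega_{S'}).$$

We have $E|f_S|\le2^{|S|}Ef$, and $f_S$ depends on $|S|$ keys. By (4.2),

$$\|f\|_\infty\le\sum_{j\le k}m^j\Big(\frac{2e^b}{3Rm}\Big)^jEf\le e^{bk}Ef .$$

Hölder's inequality now gives, for $j\le k$,

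$$|E(L_jf)|\le\|L_j\|_{L^{p_j}}\|f\|_\infty^{1/p_j}(Ef)^{1-1/p_j}\le e^j\|L_j\|_{L^{p_j}}Ef .$$

For $j>k$, we have $E(L_jf)=0$ by (4.4). Hence the linear functional

$$f\longmapsto(1+\Delta)Ef-E(Lf)$$

is nonnegative on all nonnegative functions of degree at most $k$. By Farkas' lemma, it equals $E(L'f)$ on all functions of degree at most $k$, for some $L'\ge0$. This is the assertion. Choosing $L'$ of least Euclidean norm makes it measurable. ∎

**Lemma 4.2.** Let $(X_1,\dots,X_p)$ be a centered Gaussian vector with unit variances and covariance matrix $\Gamma$. Suppose that $\|\Gamma-I\|\le\eta$, where $0<\eta\le1$. For bounded complex functions $f_t$,

$$\Big|E\prod_tf_t(X_t)\Big|\le\prod_t\Big(|Ef_t(X_t)|^2+\eta\operatorname{Var}f_t(X_t)\Big)^{1/2}.$$

**Proof.** We use a case of the inequality of Chen, Dafnis and Paouris [18, Theorem 1]. It states that if a centered Gaussian vector $X''$ has unit variances and covariance at most $2I$, then $E\prod_tF_t(X''_t)\le\prod_t\|F_t(X''_t)\|_{L^2}$ for nonnegative $F_t$.

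Write $X=\sqrt{1-\eta}\,X'+\sqrt\eta\,X''$ in law. Here $X'$ is standard Gaussian, and $X''$ is independent of it with covariance $I+(\Gamma-I)/\eta$. Integrate out $X'$ and apply the cited inequality to

$$F_t(\xi)=\big|Ef_t(\sqrt{1-\eta}\,X'_t+\sqrt\eta\,\xi)\big|.$$

The Hermite expansion gives $\|F_t\|_{L^2}^2\le|Ef_t|^2+\eta\operatorname{Var}f_t$. ∎

In the next lemma, $X\in\mathbb R$ and $Y,Z\in\mathbb R^d$ are independent and standard Gaussian. For $0\le\lambda\le1$ and a fixed key $\omega$, define

$$\psi(\xi,z)=E\varphi_\omega\big(\xi,\lambda z+\sqrt{1-\lambda^2}\,Y\big),$$

$$\bar\psi(z)=E\psi(\kappa X,z),\qquad V(z)=\operatorname{Var}\psi(\kappa X,z).$$

**Lemma 4.3.** Let $1\le j\le k$, $p=p_j$, $K=pj$ and $\eta=C_1\sqrt{bK/s}$, where $C_1$ is a fixed absolute constant. Let $0\le o\le s'$ and $\lambda^2=o/s'$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|=Re^{-o/j}$. If $c$ is small enough, then $\eta\le1$ and

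$$E\Big(|1+\zeta\bar\psi(Z)|^2+\eta|\zeta|^2V(Z)\Big)^{p/2}\le e^{2K/m}. \tag{4.5}$$

**Proof.** We have $K\le Ck\ell^2$, so $\eta\le C\ell^2\sqrt{k/s}\le1$ by (4.1). Denote the expression in parentheses in (4.5) by $1+H$. By (4.4),

$$0\le1+H\le E_X|1+\zeta\psi(\kappa X,Z)|^2\le\Big(1+\frac{e^{b-o/j}}{3m}\Big)^2. \tag{4.6}$$

This proves (4.5) if $o\ge jb$. If $o=0$, then $\psi=0$. We may therefore assume $0<o<jb$, in which case $\lambda^2\le1/2$.

Put $\Lambda=\lambda^2d\|Z\|_2^2$ and $\mathcal E=\{\Lambda\le1\}$. Since $E\exp(\|Z\|_2^2/4)=2^{d/2}$,

$$\Pr(\mathcal E^c)\le2^{d/2}\exp\Big(-\frac{ps'}{4Kbd}\Big)\le e^{-3pb}.$$

The last step uses $Kb^2d\le Ck\ell^7$ and (4.1). Also $E\bar\psi(Z)=0$, because $\varphi_\omega$ has zero spherical means. Hence (4.4) and (4.6) give

$$E\big[(1+H)^{p/2};\mathcal E^c\big]\le\frac1m,\qquad p|\zeta|\,\big|E[\bar\psi(Z);\mathcal E]\big|\le\frac1m. \tag{4.7}$$

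We next estimate $\psi$ on $\mathcal E$. Put $\mu=\lambda Z/\sqrt{1-\lambda^2}$, so that $\|\mu\|_2^2\le2\Lambda/d$. Shifting the Gaussian density and using the zero spherical means, we find

$$\psi(\xi,Z)=e^{-\|\mu\|_2^2/2}\,E_Y\Big[\varphi_\omega\big(\xi,\sqrt{1-\lambda^2}\,Y\big)\big(e^{\langle\mu,Y\rangle}-1\big)\Big].$$

The spherical means of $|\varphi_\omega|$ are at most $2$. Thus, on $\mathcal E$,

$$|\psi(\xi,Z)|\le2E_Y\big(e^{\|\mu\|_2\|Y\|_2}-1\big)\le C\sqrt\Lambda .$$

By (4.4), the function $y\mapsto E\varphi_\omega(\kappa X,y)$ is even. In the formula for $\bar\psi$, we may therefore replace $e^{\langle\mu,Y\rangle}$ by $\cosh\langle\mu,Y\rangle$. This gains one more order. On $\mathcal E$ we obtain

$$|\bar\psi(Z)|\le C\Lambda,\qquad V(Z)\le C\kappa\Lambda. \tag{4.8}$$

The choice of $|\zeta|$ ensures that $|\zeta|\le R$ and $p|\zeta|\lambda^2\le RK/s'$. Put $w=pH/2$ and $w_0=C(Kd/s)\|Z\|_2^2$, with $C$ large enough. By (4.8), on $\mathcal E$ we have

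$$|w|\le w_0,\qquad w\le p\operatorname{Re}(\zeta)\,\bar\psi(Z)+Cw_0^2+C\kappa\eta w_0 .$$

By (4.1), $w_0\le\|Z\|_2^2/(8d)$. Consequently

$$Ew_0\le CKd^2/s,\qquad E(w_0^2e^{w_0})\le C(Kd^2/s)^2 .$$

Use $(1+H)^{p/2}\le e^w\le1+w+w^2e^{|w|}$ on $\mathcal E$, together with (4.7). The left side of (4.5) is then at most

$$1+\frac2m+\frac Km\cdot C\Big(\frac{mKd^4}{s^2}+\frac{\kappa\eta md^2}s\Big).$$

The two terms in parentheses are at most $Cmk\ell^6/s^2$ and $C\kappa m\sqrt k\,\ell^4/s^{3/2}$. Both are small by (4.1). Since $K\ge2$, the whole expression is at most $1+2K/m$. ∎

**Lemma 4.4.** The expectation of $\Delta$ over the data is at most $0.002$.

**Proof.** Fix $j\le k$, and let $p=p_j$ and $K=pj$. We bound $EL_j^p$, where the keys have law $\pi^m$ and are independent of the data.

Expand the power using independent copies $(u_t,v_t)$, $t\le p$, of $(u,v)$. For fixed copies, the $m$ rows contribute independently and with the same distribution. Thus $EL_j^p$ is the mean, over the copies, of the coefficient of $\zeta_1^j\cdots\zeta_p^j$ in $F(\zeta)^m$, where

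$$F(\zeta)=E\prod_{t=1}^p\Big(1+\zeta_t\,\varphi_{\omega_1}\big(\kappa\langle g_1,u_t\rangle,W_1v_t\big)\Big).$$

By (4.4), this coefficient always has absolute value at most $(e^b/R)^K$.

Let $\Gamma=(\langle u_t,u_{t'}\rangle)_{t,t'}$. The covariance estimate for random sign matrices [13, Theorem 4.6.1] gives

$$\Pr\Big(\|\Gamma-I\|>C\sqrt{(p+\xi)/s}\Big)\le2e^{-\xi}\qquad(p+\xi\le s).$$

Take $\xi=2bK$ and choose $C_1$ accordingly. Then $\|\Gamma-I\|\le\eta$ except with probability $e^{-bK}$. The exceptional event contributes at most $R^{-K}$ to $EL_j^p$.

Now fix copies with $\|\Gamma-I\|\le\eta$. Let $o_t$ be the number of coordinates in the support of $v_t$ that also belong to the support of another copy. Put $\lambda_t^2=o_t/s'$. Separating the shared and unshared coordinates gives

$$W_1v_t=\lambda_tZ_t+\sqrt{1-\lambda_t^2}\,Y_t .$$

Each $Z_t$ and each $Y_t$ is standard Gaussian. The $Y_t$ are independent of each other and of all the $Z_t$. The vector $X_t=\langle g_1,u_t\rangle$ has covariance $\Gamma$ and is independent of both families.

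Integrate out the $Y_t$. Apply Lemma 4.2 conditionally on $\omega_1$ and the $Z_t$, and then apply Hölder's inequality with $p$ equal exponents. This gives

$$|F(\zeta)|\le\prod_{t=1}^p\Big[E\big(|1+\zeta_t\bar\psi_t(Z_t)|^2+\eta|\zeta_t|^2V_t(Z_t)\big)^{p/2}\Big]^{1/p},$$

where $\bar\psi_t$ and $V_t$ correspond to $\lambda_t$. By Lemma 4.3, $|F|^m\le e^{2K}$ on the torus $|\zeta_t|=Re^{-o_t/j}$. Cauchy's estimate bounds the required coefficient by

$$e^{2K}R^{-K}\exp\Big(\sum_to_t\Big).$$

Reveal the $ps'$ coordinate choices one at a time. Each repeats an earlier choice with conditional probability at most $p/s^2$. The sum $\sum_to_t$ is at most twice the number of repetitions. Since $p\le s/2$,

$$E\exp\Big(\sum_to_t\Big)\le\big(1+e^2p/s^2\big)^{ps'}\le e^p\le e^K .$$

We conclude that $EL_j^p\le(e^3/R)^K+R^{-K}\le2(e^3/R)^K$. Jensen's inequality now gives

$$E\Delta\le2\sum_{j\ge1}(e^4/R)^j\le0.002 .\qquad∎$$

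**Proof of Theorem 4.1.** Draw the data. Draw the keys from the density $(L+L')/(1+\Delta)$ of Lemma 4.1, and define $A$ by (4.3). Given the data, any $k$ keys have law $\pi^k$, so these keys are independent of the data. The corresponding $k$ rows are therefore independent standard Gaussian vectors.

The keys can be sampled by running the planting procedure with probability $1/(1+\Delta)$, and otherwise sampling from the normalization of $L'$. By Lemma 4.4, planting is used with probability at least $0.998$.

Draw $u,v$ in either case, and put $X_i=\langle g_i,u\rangle$ and $Y_i=W_iv$. We need three further events.

* We have $|X_i|<\|Y_i\|_2$ for all $i$. This fails with probability at most
$$mE\exp\big((X_1^2-\|Y_1\|_2^2)/4\big)=m\sqrt2\,(2/3)^{d/2}\le2/n .$$
* We have $\sum_i\|Y_i\|_2^2\le n^4$. By Markov's inequality, this fails with probability at most $1/n$.
* The submatrix $A_D$ has smallest singular value at least $\sqrt m/2$. It is an $m\times4m$ matrix with independent standard Gaussian entries, so this fails with probability at most $e^{-m/8}$ [19, Theorem II.13].

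For small $c$, planting is used and all three events hold with probability at least $0.99$. Suppose that this happens, and put $h=\kappa u+v$. Each $\omega_i$ is within $n^{-4}$ of a unit vector $\Theta_i$ with $\langle\Theta_i,Y_i\rangle=-\kappa X_i$. Hence

$$|(Ah)_i|\le n^{-4}\|Y_i\|_2,\qquad\|Ah\|_2\le n^{-2}.$$

There is consequently a vector $h'$ supported in $D$ with $Ah'=-Ah$ and $\|h'\|_1\le4n^{-2}$.

In case (i), take $x=u$. The vector $-v-h'$ is feasible, so

$$\|x^\star\|_1\le\sqrt s/2+4n^{-2}\le\tfrac23\sqrt s .$$

Since $\|x\|_1=\sqrt s$, we get $\|P(x^\star-x)\|_1\ge\sqrt s/3$. Thus $\|x^\star-x\|_2\ge1/3$.

In case (ii), take $x=v=h$. Then $-h'$ is feasible, so $\|x^\star\|_2\le4n^{-2}$ and again $\|x^\star-x\|_2\ge1/3$. ∎

**Remark.** The same lower bounds hold under (B) with $\rho=12\log n$. Truncate each entry to $[-\sqrt{6\ell},\sqrt{6\ell}]$ and normalize its variance. The rows remain isotropic and $k$-wise independent. Except with probability $2/n$, the matrix is only multiplied by a constant between $1$ and $\sqrt2$. Hence, for polylogarithmic $k$, the powers of $s$ and $r$ in Theorems 3.1–3.3 under (B) cannot be lowered.

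## 5 Conclusions

Theorems 3.1–3.3 show that $O(\log n)$-wise independence of bounded isotropic rows is enough for the weak RIP and for CS. Under this weaker assumption, the sample sizes $\rho sr\log n$ and $\rho s^2\log n$ of [6] are reduced to $\rho(s+r^2)\log n$ and $\rho s^{3/2}\log n$.

Together with Theorem 4.1, they determine the cost of limited independence for Gaussian rows up to powers of $\log n$, when $k\ge C\log n$ and $n\ge s^3$. One signal, one location and all locations require $s$, $s+s^{3/2}/\sqrt k$ and $s+s^2/k$ measurements, respectively.

We have not determined the logarithmic factors. For bounded rows that are not subgaussian, we have matching upper bounds only for polylogarithmic $k$.
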